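\documentclass[12pt]{amsart}
\usepackage[hmargin=0.8in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm,times}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assump}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\diff}{{\rm d}}
\newcommand{\lev}{L\'{e}vy }

\title{Branching L\'evy bandits under Poissonian decision times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a multi-armed bandit driven by \lev processes in which decisions are taken at Poisson times and the arm just operated is replaced by a random number of copies of itself. For nonnegative nondecreasing rewards (bounded, or of polynomial growth under a moment condition), we obtain the Gittins index and the optimal value from a nonlinear Wiener--Hopf factorization. We compute the index for driftless Brownian arms and find its limit, for general arms, as the decision rate tends to infinity. With critical branching and centered motion, both of finite positive variance, and an unlimited supply of new arms, the state of the $n$-th optimally selected arm is of order $n^{1/4}$ and has a Mittag-Leffler limit law. Under stronger moment conditions its whole path converges to a continuous process built from contour functions of the Brownian cactus.
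\\
\noindent \small{AMS 2020 Subject Classifications: 60G51, 60J80, 93E20, 90B36, 60F17 \\
\textbf{Keywords:} branching bandits, Gittins index, \lev processes, Wiener--Hopf factorization, Brownian snake}
\end{abstract}

\maketitle

\section{Introduction}

In a multi-armed bandit (MAB) problem, a controller operates one of several independent projects, called \emph{arms}, while the others stay frozen. By Gittins' theorem \cite{Gittins}, the expected discounted reward is maximized by attaching an index to each arm and always operating an arm with the largest index. The index is defined through an optimization problem, which can seldom be solved.

\lev arms with increasing rewards are an exception. Kaspi and Mandelbaum \cite{KM95} showed that their index is the average of the reward against a Wiener--Hopf factor. P\'erez and Yamazaki \cite{PY} restricted the decisions to Poisson times, computed the index for spectrally one-sided processes, and recovered \cite{KM95} in the limit. Noba, P\'erez, Yamazaki and Zhang \cite{NPYZ} then treated general \lev processes and renewal times. In these works the set of arms never changes.

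Projects, however, fail and produce spin-offs, and a step in a search opens new lines that start from the point already reached. This leads to the arm-acquiring and branching bandits of Whittle \cite{Whittle81} and Weiss \cite{Weiss}; see also \cite{KO, Zhang}. Index policies remain optimal in their models, but the index of an arm is now the value of a control problem for its whole family of descendants. For \lev arms the state of that problem is a point configuration of unbounded size, and the state of the operated arm is not even a Markov process. We know of no counterpart of the formulas of \cite{KM95, PY, NPYZ} in this setting.

In this paper we give one. We take the model of \cite{PY} and, at each Poisson time, replace the operated arm by a random number of copies, possibly zero. The results are as follows.

\begin{enumerate}
\item Suppose the rewards are nonnegative and nondecreasing, and satisfy the growth condition in Assumption \ref{assump_R}. The Gittins index of an arm with reward $R$ is $\int R(x+y)\mu(\diff y)$, where $\mu$ is a compound geometric law that does not depend on $R$. The index policy is optimal and its value has a formula (Theorem \ref{thm_index}). For bounded rewards, the \lev processes and the offspring laws are arbitrary.

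\item The law $\mu$ is the ascending factor in a Wiener--Hopf factorization of the optimally operated state (Theorem \ref{thm_WH}). The descending factor is the unique solution of a nonlinear equation of Fisher--KPP type on a half-line.

\item For spectrally negative arms, branching changes one constant in the formula of \cite{PY}. For driftless Brownian arms this constant is given by a scalar equation (Section \ref{section_SN}). For every \lev process, $\mu$ converges as the decision rate tends to infinity with the branching rate $b$ fixed (Theorem \ref{thm_limit}). For Brownian motion with variance $\sigma^2$, binary splitting and discount rate $q$, the limit is exponential with mean
\[
\frac{\sigma}{q}\sqrt{\frac q2+\frac b6}.
\]

\item Suppose that branching is critical and the motion is centered, both with finite positive variance, and that new arms are always available at state $0$. The state of the $n$-th optimally selected arm is then of order $n^{1/4}$, as opposed to $n^{1/2}$ without branching. Its limit law is Mittag-Leffler with an explicit scale (Theorem \ref{thm_ML}, which also covers stable offspring tails). If the offspring law has an exponential moment and the motion has nine moments, the whole path converges. The path obtained from a single large family converges to a contour function of the Brownian cactus, a random tree introduced in \cite{CLM} in the study of random planar maps (Theorem \ref{thm_cactus}).
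\end{enumerate}

Several ideas come from earlier work. The undiscounted binary case of our nonlinear equation is the one used by Aldous \cite{Aldous} to find the speed of greedy search in a tree. Our value function is modeled on the lower-envelope formulas of Whittle \cite{Whittle80}, Weber \cite{Weber} and \cite{KM95}. The approximation of a critical branching equation by a differential equation is in the spirit of Lalley and Shao \cite{LS}. Lemma \ref{lemma_order} is a version of a property of Prim's order used by Broutin and Marckert \cite{BM}. The components above a level of Brownian motion indexed by the Brownian tree, which our limit process explores one after another, are studied in \cite{AL, LR}.

Section \ref{section_prelim} recalls the known formulas. Section \ref{section_model} introduces the model and proves the index formula and the factorization. Sections \ref{section_SN} and \ref{section_convergence} treat spectrally negative arms and the limit of frequent decisions. Section \ref{section_critical} is devoted to critical branching, and Section \ref{section_conclusion} lists open questions.

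\section{Preliminaries} \label{section_prelim}

Throughout, $\ee_p$ is an exponential random variable with rate $p$, independent of everything else. A \lev process $X$ is real-valued and starts from $0$, and its characteristic exponent $\Psi$ is defined by $\E[e^{\ii\theta X(t)}]=e^{-t\Psi(\theta)}$. We write $\widehat\mu(\theta)=\int e^{\ii\theta y}\mu(\diff y)$ and $y^+=y\vee 0$.

\subsection{\lev bandits}
Let an arm move as $X$ while it is operated and pay at an increasing continuous rate $r$, discounted at rate $q>0$. With continuous decisions, its index is $\int r(x+y)\mu(\diff y)$, where $\mu$ is the law of $\sup_{t\le \ee_q}X(t)$; see \cite{KM95}. By the Wiener--Hopf factorization \cite[Chapter 6]{K},
\begin{equation} \label{WH_classical}
\widehat\mu(\theta)\,(q+\Psi(\theta))\,\E\big[e^{\ii\theta \inf_{t\le \ee_q}X(t)}\big]=q,\qquad \theta\in\R .
\end{equation}
When decisions are taken at Poisson or renewal times, $\mu$ is replaced by the ascending Wiener--Hopf factor of the embedded random walk \cite[Proposition 3.1]{NPYZ}.

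\subsection{Greedy search} \label{section_greedy}
Put independent copies of a random variable $\xi$ on the edges of a binary tree, and label each vertex by the sum along its ancestral line. Greedy search always explores an unexplored edge below a vertex with the largest label. When large labels exist, Aldous \cite{Aldous} (see also \cite{AB}) showed that the labels found grow at speed $\E[(\xi+M)^+]$, where $M$ solves the distributional equation $M\overset{d}{=}\min\{0,\max(\xi_1+M_1,\xi_2+M_2)\}$. Stacey \cite{Stacey} showed that greedy search need not be stochastically optimal, although no algorithm is significantly better. These results do not give the law of the label found at a given time.

\section{The branching model} \label{section_model}

\subsection{Problem formulation}
Let $0=T_0<T_1<\cdots$ be the decision times, where $(T_k)_{k\geq1}$ is a Poisson process with rate $\lambda>0$. There is a finite set $\J$ of types. Type $j$ has a \lev process $X^j$, a reward function $R^j$, and an offspring variable $\nu^j\in\{0,1,2,\ldots\}$ with generating function $f^j$. A \emph{configuration} is a finite list $\x=((j_i,x_i))_i$ of arms, each with a type and a state.

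At time $T_k$ one arm is selected. If it has type $j$ and state $x$, the reward $R^j(x)$ is paid and the state moves as $X^j$ until $T_{k+1}$. The arm is then replaced by $\nu^j$ \emph{children} of type $j$, all in the state just reached. The other arms do not move. The clock, the motions and the offspring numbers are independent. If no arm is left, nothing more is paid.

A policy $\pi$ makes each selection using the information available at $T_k$. With $R^\pi_k$ the reward paid at $T_k$ and $q>0$, the problem is to find
\[
v(\x):=\sup_\pi \E_{\x}\Big[\sum_{k=0}^\infty e^{-qT_k}R^\pi_k\Big].
\]
The case $\nu^j\equiv1$ is Problem 1 of \cite{PY}.

\begin{assump} \label{assump_R}
Each $R^j:\R\to[0,\infty)$ is nondecreasing. There are $C,d\ge0$ such that $R^j(x)\le C(1+x^+)^d$ and $\E[|X^j(1)|^d]<\infty$ for all $j\in\J$ and $x\in\R$.
\end{assump}

For bounded rewards we take $d=0$, and no moments are needed. Set
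\[
\beta:=\frac{\lambda}{\lambda+q},\qquad \xi^j:=X^j(\ee_{\lambda+q}).
\]
Then, for every nonnegative measurable $\phi$,
\begin{equation} \label{tilt}
\E\big[e^{-qT_1}\phi(X^j(T_1))\big]=\beta\,\E[\phi(\xi^j)].
\end{equation}

\begin{remark} \label{remark_running}
Suppose that the operated arm pays continuously at rate $r^j$, as in Problem 2 of \cite{PY}. Conditioning at each $T_k$ reduces this to the problem above, with $R^j(x)=\E[r^j(x+\xi^j)]/(\lambda+q)$. If the $r^j$ satisfy Assumption \ref{assump_R}, so do the $R^j$.
\end{remark}

\subsection{The leader process}
We fix a type and omit $j$. Start with one arm in state $0$ and always select an arm with the largest state, breaking ties by any fixed rule. Let $Z_k$ be the state of the arm selected at $T_k$, with $Z_k=-\infty$ if there is none. We call $(Z_k)_{k\geq0}$ the \emph{leader process}. Define
\[
G:=\max\{k:T_k\le \ee_q\},\qquad L:=\min_{k\le G}Z_k\in[-\infty,0],\qquad u(x):=\p(L\le -x).
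\]

\begin{lemma} \label{lemma_u}
The function $u$ is the unique measurable solution $u:\R\to[0,1]$ of
\begin{equation} \label{FKPP}
u(x)=\beta\,\E\big[f(u(x+\xi))\big]\quad (x>0),\qquad u(x)=1\quad(x\le0).
\end{equation}
\end{lemma}

\begin{proof}
Consider the members of the family whose state, and the states of all their ancestors, exceed $-x$. Let $\Theta_x\in[0,\infty]$ be their total operating time, so that $\Theta_x=0$ for $x\le 0$. The leader process selects only such members until none is left, and it enters $[-\infty,-x]$ at that moment. Thus $\{L\le-x\}=\{\Theta_x\le \ee_q\}$ a.s., and
\begin{equation} \label{u_Theta}
u(x)=\E[e^{-q\Theta_x}].
\end{equation}
For $x>0$, given the first period, $\Theta_x$ is $T_1$ plus $\nu$ independent copies of $\Theta_{x+X(T_1)}$. Together with \eqref{tilt}, this gives \eqref{FKPP}.

Let $\tilde u$ be any solution. Start the leader process from $x>0$ and stop it when no arm is in $(0,\infty)$. Up to that time, $e^{-qT_k}\prod_i\tilde u(x_i)$ is a bounded martingale, where the product is over the arms present at $T_k$. Its limit is $e^{-q\Theta_x}$, so $\tilde u(x)=u(x)$.
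\end{proof}

Let $\overline L$ be the maximum of $\nu$ independent copies of $L$, equal to $-\infty$ if $\nu=0$. With $\xi$ independent of $\overline L$, put
\[
\Lambda:=\xi+\overline L,\qquad\text{so that}\qquad \p(\Lambda\le y)=\E[f(u(\xi-y))].
\]
Equation \eqref{FKPP} says that
\begin{equation} \label{RDE}
\p(L\in\cdot)=(1-\beta)\,\delta_0+\beta\,\p(\Lambda\wedge0\in\cdot).
\end{equation}
The negative part of $\Lambda$ thus reproduces $L$. From the positive part we define the probability measure
\begin{equation} \label{def_mu}
\mu:=(1-\beta)\sum_{k=0}^\infty\beta^k\,\p(\Lambda^+\in\cdot)^{*k}
\end{equation}
on $[0,\infty)$.

\subsection{Gittins index}
For each type, set
\begin{equation} \label{def_Gamma}
\Gamma^j(x):=\int_{[0,\infty)}R^j(x+y)\,\mu^j(\diff y),\quad x\in\R,\qquad \Gamma^j(-\infty):=0.
\end{equation}
This function is nondecreasing on $[-\infty,\infty)$. Since $\Lambda^+\le\xi^+$, it is bounded by a multiple of $(1+x^+)^d$. By \eqref{def_mu},
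\begin{equation} \label{Gamma_eq}
\Gamma(x)=(1-\beta)R(x)+\beta\,\E[\Gamma(x+\Lambda^+)].
\end{equation}
Our candidate for the value function is
\begin{equation} \label{def_w}
w(\x):=\frac1{1-\beta}\,\E\Big[\max_i\Gamma^{j_i}(x_i+L_i)\Big],
\end{equation}
where the $L_i$ are independent, $L_i$ is a copy of $L$ for type $j_i$, and $w(\emptyset):=0$.

\begin{lemma} \label{lemma_Bellman}
Let $\x'$ be obtained from $\x$ by replacing an arm $(j,x)$ with $\nu^j$ arms $(j,x+\xi^j)$. Then
\[
R^j(x)+\beta\,\E[w(\x')]\le w(\x).
\]
Equality holds if $\Gamma^j(x)=\max_i\Gamma^{j_i}(x_i)$.
\end{lemma}

\begin{proof}
We omit $j$. Let $M\ge0$ be the maximum in \eqref{def_w} over the other arms, with $M=0$ if there are none. We take it independent of $\Lambda$. By the monotonicity of $\Gamma$ and by \eqref{RDE},
\begin{align*}
(1-\beta)\E[w(\x')]&=\E[\Gamma(x+\Lambda)\vee M],\\
(1-\beta)w(\x)&=(1-\beta)\E[\Gamma(x)\vee M]+\beta\,\E[\Gamma(x+\Lambda\wedge0)\vee M].
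\end{align*}
Every function $\phi$ on $[-\infty,\infty)$ satisfies
\begin{equation} \label{split}
\phi(\Lambda)+\phi(0)=\phi(\Lambda^+)+\phi(\Lambda\wedge0).
\end{equation}
Applying this to $\phi=\Gamma(x+\cdot)\vee M$ gives
\[
(1-\beta)\big(w(\x)-\beta\E[w(\x')]\big)=\E[\Gamma(x)\vee M]-\beta\,\E[\Gamma(x+\Lambda^+)\vee M].
\]
We subtract $(1-\beta)R(x)$ and use \eqref{Gamma_eq}, to obtain
\[
(1-\beta)\big(w(\x)-R(x)-\beta\E[w(\x')]\big)=\E[(M-\Gamma(x))^+]-\beta\,\E[(M-\Gamma(x+\Lambda^+))^+].
\]
The right-hand side is nonnegative because $\Gamma(x+\Lambda^+)\ge\Gamma(x)$. If the selected arm has the largest index, then $M\le\Gamma(x)$ because all $L_i\le0$, and both terms vanish.
\end{proof}

Let $\tau:=\inf\{k\ge1:Z_k\le0\}$. We arrive at the solution of the problem.

\begin{theorem} \label{thm_index}
Suppose Assumption \ref{assump_R} holds.
\begin{enumerate}
\item We have $v=w$. Every policy that always selects an arm with the largest $\Gamma^{j_i}(x_i)$ is optimal.
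\item The function \eqref{def_Gamma} is the Gittins index. That is, starting with a single arm in state $x$,
\begin{equation} \label{ratio}
\Gamma(x)=\sup_{\pi,N}\frac{\E\big[\sum_{k<N}e^{-qT_k}R^\pi_k\big]}{\E\big[\sum_{k<N}e^{-qT_k}\big]}
=\frac{\E\big[\sum_{k<\tau}e^{-qT_k}R(x+Z_k)\big]}{\E\big[\sum_{k<\tau}e^{-qT_k}\big]},
\end{equation}
where $N\ge1$ runs over the stopping times that do not exceed the extinction time of the family.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $\x_k$ be the configuration at $T_k$. By \eqref{tilt} and Lemma \ref{lemma_Bellman}, for every $\pi$ and $n$,
\[
\E_\x\Big[\sum_{k<n}e^{-qT_k}R_k^\pi\Big]+\E_\x\big[e^{-qT_n}w(\x_n)\big]\le w(\x),
\]
with equality for an index policy. We may use $X^j(T_{k+1})-X^j(T_k)$ as the displacement in period $k$ when the selected arm has type $j$. Then no state in $\x_n$ exceeds
\[
\max_i x_i+\sum_{k<n}\sum_{j\in\J}|X^j(T_{k+1})-X^j(T_k)|.
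\]
By the growth bound on $\Gamma^j$, we get $0\le \E_\x[e^{-qT_n}w(\x_n)]=O(\beta^nn^{d+1})$, uniformly in $\pi$. Now let $n\to\infty$.

(2) Add a safe arm, with $X\equiv0$, $\nu\equiv1$ and constant reward $\gamma:=\Gamma(x)$. By (1), the value is $\gamma/(1-\beta)$. Following $\pi$ for $N$ periods and then using the safe arm earns
\[
\frac{\gamma}{1-\beta}+\E\Big[\sum_{k<N}e^{-qT_k}(R_k^\pi-\gamma)\Big].
\]
The last expectation is therefore at most zero. It equals zero for the leader process with $N=\tau$, because the resulting policy is an index policy.
\end{proof}

\subsection{A nonlinear Wiener--Hopf factorization}
Taking indicators of half-lines for $R$ in \eqref{ratio} identifies $\mu$ as an occupation measure:
\begin{equation} \label{occupation}
\mu(\cdot)=\frac{\E\big[\sum_{k<\tau}e^{-qT_k}1_{\{Z_k\in\cdot\}}\big]}{\E\big[\sum_{k<\tau}e^{-qT_k}\big]}.
\end{equation}
Put $I_k:=\min_{i\le k}Z_i$, and call $k$ a \emph{ladder time} if $Z_k=I_k>-\infty$. At a ladder time no arm is above $Z_k$. Only the selected arm and its descendants are then operated, until the next ladder time or extinction. Hence:
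\begin{equation} \label{regeneration}
\text{each ladder time starts an excursion of $Z-I$ that is a fresh copy of $(Z_k)_{k<\tau}$.}
\end{equation}
The arms left behind affect the future of $I$, but they do not affect the law of these excursions.

\begin{theorem} \label{thm_WH}
Let $X$ and $\nu$ be arbitrary. Conditionally on $L>-\infty$, the variables $L$ and $Z_G-L$ are independent, and $Z_G-L$ has law $\mu$. With $\varphi(\theta):=\E[e^{\ii\theta L};L>-\infty]$ and $\overline\varphi(\theta):=\E[e^{\ii\theta\overline L};\overline L>-\infty]$,
\begin{equation} \label{WH}
\widehat\mu(\theta)\Big(\varphi(\theta)-\frac{\lambda}{\lambda+q+\Psi(\theta)}\,\overline\varphi(\theta)\Big)=\frac q{\lambda+q},\qquad\theta\in\R.
\end{equation}
\end{theorem}

\begin{proof}
Given the history up to $T_k$, the event $\{G=k\}$ has probability $(1-\beta)e^{-qT_k}$. For bounded measurable $\phi_1,\phi_2$, property \eqref{regeneration} then gives
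\[
\E[\phi_1(L)\phi_2(Z_G-L);L>-\infty]
=(1-\beta)\,\E\Big[\sum_{k\text{ ladder}}e^{-qT_k}\phi_1(Z_k)\Big]\,\E\Big[\sum_{k<\tau}e^{-qT_k}\phi_2(Z_k)\Big].
\]
By \eqref{occupation}, this proves the first assertion.

Next apply \eqref{split} to $\phi(y)=e^{\ii\theta y}$, with $\phi(-\infty)=0$, and use \eqref{RDE}. We get
\[
1-\beta\,\E[e^{\ii\theta\Lambda^+}]=\varphi(\theta)-\beta\,\E[e^{\ii\theta\xi}]\,\overline\varphi(\theta).
\]
The left-hand side is $(1-\beta)/\widehat\mu(\theta)$ by \eqref{def_mu}, and $\beta\E[e^{\ii\theta\xi}]=\lambda/(\lambda+q+\Psi(\theta))$.
\end{proof}

When $\nu\equiv1$ we have $\overline\varphi=\varphi$, and \eqref{WH} is the Wiener--Hopf factorization of the embedded random walk. In general the distribution function of $\overline L$ is $f$ applied to that of $L$, so the identity is nonlinear.

\begin{remark} \label{remark_discrete}
The arguments of this section use only the independence of successive periods and \eqref{tilt}. They therefore apply to the discrete-time model with any $\beta\in(0,1)$ and any step law $\xi$, with $e^{-qT_k}$ replaced by $\beta^k$. There, $G$ is an independent variable with $\p(G\ge k)=\beta^k$. We use this in Section \ref{section_critical}. For $\nu\equiv2$ and $\beta=1$, equation \eqref{RDE} turns into the equation of Section \ref{section_greedy} for $M=\overline L$, and Aldous' speed is $\E[\Lambda^+]$.
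\end{remark}

\section{Spectrally negative case} \label{section_SN}

Let $X$ have no positive jumps and non-monotone paths. For $p>0$, let $\Phi(p)$ be the positive root $\theta$ of $\log\E[e^{\theta X(1)}]=p$. Then $X(\ee_p)$ is distributed as the sum of an exponential variable with rate $\Phi(p)$ and an independent nonpositive variable \cite[Section 8.1]{K}.

\begin{proposition} \label{prop_SN}
Suppose that $X$ is spectrally negative and Assumption \ref{assump_R} holds. Then
\begin{equation} \label{Gamma_SN}
\Gamma(x)=\frac{\Phi_f}{\Phi(q+\lambda)}\Big(R(x)+\big(\Phi(q+\lambda)-\Phi_f\big)\int_0^\infty R(x+y)e^{-\Phi_f y}\diff y\Big),
\end{equation}
where
\begin{equation} \label{Phi_f}
\Phi_f:=\frac{q\,\Phi(q+\lambda)}{(q+\lambda)(1-u(0+))}.
\end{equation}
\end{proposition}

\begin{proof}
Write $\Phi=\Phi(q+\lambda)$. The variable $\Lambda$ is the sum of an exponential variable with rate $\Phi$ and an independent variable in $[-\infty,0]$. Hence $\p(\Lambda=0)=0$ and $\p(\Lambda>y)=pe^{-\Phi y}$ for $y\ge0$, where $p:=\p(\Lambda>0)$. By \eqref{RDE}, $1-u(0+)=\p(L=0)=1-\beta+\beta p$. So, for $\theta\ge0$,
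\[
\int e^{-\theta y}\mu(\diff y)=\frac{1-\beta}{1-\beta+\beta p\,\theta/(\Phi+\theta)}=\frac{\Phi_f}{\Phi}\cdot\frac{\Phi+\theta}{\Phi_f+\theta}.
\]
Inverting this transform gives \eqref{Gamma_SN}.
\end{proof}

This is the formula of \cite[Proposition 4.1]{PY} with $\Phi(q)$ replaced by $\Phi_f$. For Brownian motion, the constant can be found without solving \eqref{FKPP}.

\begin{proposition} \label{prop_BM}
Let $X$ be a Brownian motion with zero drift and variance $\sigma^2>0$, so that $\Phi(p)=\sqrt{2p}/\sigma$. Let $u_\infty$ be the root of $s=\beta f(s)$ in $[0,1)$. Then $u(0+)$ is the unique solution $u_0\in[u_\infty,\beta]$ of
\begin{equation} \label{scalar}
(\beta-u_0)^2=2\int_{u_\infty}^{u_0}\big(s-\beta f(s)\big)\diff s.
\end{equation}
\end{proposition}

\begin{proof}
The concave function $s-\beta f(s)$ is nonpositive at $0$ and positive at $1$. It thus has exactly one zero $u_\infty$ in $[0,1)$ and is positive on $(u_\infty,1]$. By \eqref{FKPP}, $u(\infty)=u_\infty$ and $u_0:=u(0+)\in[u_\infty,\beta]$.

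Write $\Phi=\Phi(q+\lambda)$. Since $\xi$ has density $\frac\Phi2e^{-\Phi|x|}$, the function $y(x):=\E[f(u(x+\xi))]$ is $C^1$ and satisfies $y''=\Phi^2(y-f(u))$ a.e. On $(-\infty,0)$ we have $f(u)=1$ and $y$ is bounded, so $y'(0)=-\Phi(1-y(0))$. On $(0,\infty)$ we have $u=\beta y$. Therefore
\[
u''=\Phi^2(u-\beta f(u))\ \text{ on }(0,\infty),\qquad u'(0+)=-\Phi(\beta-u_0).
\]
As $u$ is monotone and bounded and $u''$ is bounded, $u'(\infty)=0$. Multiplying the equation by $u'$ and integrating gives \eqref{scalar}. The solution is unique because, on $[u_\infty,\beta]$, the left-hand side of \eqref{scalar} strictly decreases and the right-hand side increases.
\end{proof}

For example, when $\nu\equiv2$, equation \eqref{scalar} is the cubic $2u_0^3-6u_0+3\beta=0$.

\section{Convergence of the Gittins index as $\lambda\to\infty$} \label{section_convergence}

Let $X$ be any \lev process. Fix $b\ge0$ and a generating function $f$, and for $\lambda>b$ use the offspring law with generating function
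\[
f_\lambda(s):=(1-b/\lambda)\,s+(b/\lambda)f(s).
\]
The operated arm then branches according to $f$ at rate $b$, for every $\lambda$. We mark the objects of Section \ref{section_model} with a superscript $\lambda$.

Consider the family tree of the branching \lev process started from $0$, in which particles move as $X$ and branch according to $f$ at rate $b$. Cut each line of descent when it first enters $(-\infty,-x]$, and let $\Theta^\infty_x$ be the total length of what remains. Put $u^\infty(x):=\E[e^{-q\Theta_x^\infty}]$. Let $L^\infty$ and $\overline L{}^\infty$ be variables in $[-\infty,0]$ such that
\[
\p(L^\infty\le-x)=u^\infty(x),\qquad \p(\overline L{}^\infty\le-x)=f(u^\infty(x))
\]
at the continuity points of $u^\infty$. Define their transforms $\varphi^\infty$ and $\overline\varphi^\infty$ as in Theorem \ref{thm_WH}.

\begin{theorem} \label{thm_limit}
As $\lambda\to\infty$, $\mu^\lambda$ converges weakly to a probability measure $\mu^\infty$ on $[0,\infty)$, which is determined by
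\begin{equation} \label{WH_limit}
\widehat{\mu^\infty}(\theta)\Big(\big(q+b+\Psi(\theta)\big)\varphi^\infty(\theta)-b\,\overline\varphi^\infty(\theta)\Big)=q,\qquad\theta\in\R.
\end{equation}
For a bounded, continuous and nondecreasing running reward $r\geq0$ as in Remark \ref{remark_running},
\[
(\lambda+q)\Gamma^\lambda(x)\longrightarrow\int r(x+y)\,\mu^\infty(\diff y),\qquad x\in\R.
\]
\end{theorem}

\begin{proof}
Place Poisson points with intensity $\lambda-b$ on the tree. Together with the branching points, they divide it into the operating periods of the model with rate $\lambda$. For $x>0$, $\Theta_x^\lambda$ is the length left after cutting each line at the first of these points with position at most $-x$. In particular, $\Theta_x^\lambda\ge\Theta^\infty_x$.

Fix $\varepsilon>0$. If $\Theta^\infty_{x+\varepsilon}<\infty$, the corresponding subtree a.s.\ has finitely many branching points, and so finitely many cuts. By right-continuity, each cut is followed by a segment of positive length with no branching, on which the position is below $-x$. Hence $\p(\Theta_x^\lambda>\Theta^\infty_{x+\varepsilon}+\varepsilon)\to0$. By \eqref{u_Theta}, $u^\lambda\to u^\infty$ at the continuity points of $u^\infty$.

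Moreover $u^\lambda(\infty)=u^\infty(\infty)$, since both equal the Laplace transform at $q$ of the length of the whole tree. No mass is lost in the limit, so $\varphi^\lambda\to\varphi^\infty$. In the same way, the transform $\psi^\lambda$ of the law with distribution function $y\mapsto f(u^\lambda(-y))$ converges to $\overline\varphi^\infty$.

Since $\overline\varphi^\lambda=(1-b/\lambda)\varphi^\lambda+(b/\lambda)\psi^\lambda$, identity \eqref{WH} reads
\[
\widehat{\mu^\lambda}\,K^\lambda=q\,\frac{\lambda+q+\Psi}{\lambda+q},\qquad\text{where } K^\lambda:=(q+b+\Psi)\varphi^\lambda-b\psi^\lambda.
\]
As $\mathrm{Re}\,\Psi\geq0$, we have $|K^\lambda|\ge q$. Also $K^\lambda$ converges pointwise to the continuous function in brackets in \eqref{WH_limit}. L\'evy's continuity theorem gives the first assertion. The second follows because $(\lambda+q)\Gamma^\lambda(x)=\int\E[r(x+\xi+y)]\mu^\lambda(\diff y)$ and $\xi\to0$ in probability.
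\end{proof}

For $b=0$, \eqref{WH_limit} is \eqref{WH_classical}, and we recover the index of \cite{KM95}.

\begin{corollary} \label{cor_BBM}
Let $X$ be a Brownian motion with zero drift and variance $\sigma^2>0$. Let $u_\infty$ be the root of $(q+b)s=bf(s)$ in $[0,1)$. Then $\mu^\infty$ is exponential with mean
\[
\frac\sigma q\Big(\int_{u_\infty}^1\big((q+b)s-bf(s)\big)\diff s\Big)^{1/2}.
\]
For $f(s)=s^2$ the mean is $(\sigma/q)\sqrt{q/2+b/6}$.
\end{corollary}

\begin{proof}
We have $(\lambda+q)(s-\beta f_\lambda(s))=(q+b)s-bf(s)$. So \eqref{scalar} shows first that $u_0\to1$, and then that $(\lambda+q)(1-u_0)^2$ tends to twice the integral above. By \eqref{Phi_f}, $1/\Phi_{f_\lambda}$ tends to the stated mean. Since $\Phi(q+\lambda)\to\infty$, the claim follows from Proposition \ref{prop_SN}.
\end{proof}

\section{Critical branching} \label{section_critical}

We now fix $\lambda$ and a single type, and consider the case in which failures and spin-offs balance.

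\begin{assump} \label{assump_critical}
We have $\E[X(1)]=0$ and $\sigma^2:=\E[X(T_1)^2]\in(0,\infty)$. For some $\alpha\in(1,2]$ and $\kappa>0$,
\[
h(s):=f(1-s)-(1-s)\sim\kappa s^\alpha\qquad\text{as } s\downarrow0.
\]
\end{assump}

This implies $\E[\nu]=1$. If $\E[\nu]=1$ and $\nu$ has variance $\varsigma^2\in(0,\infty)$, the condition on $h$ holds with $\alpha=2$ and $\kappa=\varsigma^2/2$. Set
\[
\rho:=\frac{\alpha-1}{2\alpha},\qquad c:=\sigma\sqrt{\frac{\alpha}{\alpha+1}}\;\kappa^{-1/(2\alpha)}.
\]
In the finite variance case, $\rho=1/4$ and $c=\sigma(8/(9\varsigma^2))^{1/4}$.

\subsection{The index and the selected state}

\begin{proposition} \label{prop_small_q}
Suppose Assumption \ref{assump_critical} holds. Let $Y$ have the law \eqref{def_mu} built from $\beta\in(0,1)$ and $\xi=X(\ee_{\lambda+q})$, where $q\ge0$ need not be related to $\beta$. As $(\beta,q)\to(1,0)$,
\[
(1-\beta)^\rho\,Y\longrightarrow c\,\ee_1\qquad\text{in law}.
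\]
In particular, the Gittins index is $\Gamma(x)=\E[R(x+Y)]$, where $(q/\lambda)^\rho Y\to c\,\ee_1$ in law as $q\downarrow0$.
\end{proposition}

\begin{proof}
Put $\delta:=1-\beta$, $U:=1-u$ and $V:=1-f(u)=U-h(U)$. The functions $U$ and $V$ are nondecreasing and vanish on $(-\infty,0]$. By \eqref{FKPP} and the definition of $\Lambda$,
\begin{equation} \label{difference}
\E[V(x+\xi)]-V(x)=\begin{cases}\p(\Lambda>-x),&x\le0,\\ -k(U(x)),&x>0,\end{cases}
\qquad\text{where } k(s):=\frac\delta\beta(1-s)-h(s).
\end{equation}
The limit $U_\infty:=U(\infty)$ satisfies $k(U_\infty)=0$. The function $h$ is increasing and positive on $(0,1]$. It follows that
\[
U_\infty\sim(\delta/\kappa)^{1/\alpha},\qquad \delta=o(U_\infty),\qquad 0\le k(U(x))\le\delta/\beta.
\]

\emph{Step 1: smoothing.} Let $\sigma_q^2:=\E[\xi^2]$, which tends to $\sigma^2$. Define the probability density
\[
g_q(y):=\frac2{\sigma_q^2}\Big(\E[(\xi-y)^+]1_{\{y\ge0\}}+\E[(y-\xi)^+]1_{\{y<0\}}\Big).
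\]
Since $\E[\xi]=0$, it is continuous, and $\frac12\sigma_q^2g_q''=\p(\xi\in\cdot)-\delta_0$ in the sense of distributions. Hence $\widetilde V(x):=\int V(x+y)g_q(y)\diff y$ is $C^1$, and $\frac12\sigma^2_q\widetilde V''$ equals \eqref{difference} a.e.

Thus $\widetilde V$ is bounded and nondecreasing, convex on $(-\infty,0]$ and concave on $[0,\infty)$. Its derivative vanishes at $\pm\infty$ and has maximum $B:=\widetilde V'(0)$. We integrate $\widetilde V''$ over $(-\infty,0)$, and $\widetilde V''\widetilde V'$ over $(0,\infty)$, to get
\begin{equation} \label{energy}
\tfrac12\sigma_q^2B=\E[\Lambda^+],\qquad \tfrac14\sigma_q^2B^2=\int_0^\infty k(U(x))\widetilde V'(x)\diff x .
\end{equation}
The last integral is at most $\delta U_\infty/\beta$, so $B=o(U_\infty)$.

\emph{Step 2: the smoothing error.} Below, $C$ denotes constants that do not depend on $(\beta,q)$ near $(1,0)$. The law of $X(\ee_{\lambda+q})$ is at most $(1+q/\lambda)$ times that of $X(\ee_\lambda)$, and converges to it. So $g_q\le Cg_0$, and $g_q\ge c_0$ on $[0,c_0]$ for some $c_0>0$. Since $\int g_q(y-x)\diff V(y)=\widetilde V'(x)\le B$, we obtain
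\begin{equation} \label{increments}
|V(x+y)-V(x)|\le U_\infty\wedge CB(1+|y|),\qquad x,y\in\R.
\end{equation}
Dominated convergence gives $\sup|\widetilde V-V|=o(U_\infty)$. Also $\sup|U-V|\le h(U_\infty)=o(U_\infty)$. Hence $\widetilde V(0)=o(U_\infty)$, $\widetilde V(\infty)\sim U_\infty$ and, uniformly in $x>0$,
\[
k(U(x))/\delta=1-\big(\widetilde V(x)/U_\infty\big)^\alpha+o(1).
\]
The integral in \eqref{energy} is therefore asymptotic to $\delta U_\infty\int_0^1(1-s^\alpha)\diff s$. This yields
\begin{equation} \label{mean_Lambda}
\E[\Lambda^+]\sim\sigma\sqrt{\frac{\alpha}{\alpha+1}\,\delta U_\infty}\sim c\,\delta^{1-\rho}.
\end{equation}

\emph{Step 3: the limit law.} By \eqref{increments} and \eqref{energy}, for $y\ge0$,
\[
\p(\Lambda>y)=\E[V(\xi-y)]\le C\,\E[\Lambda^+]\;\E\big[1+X(\ee_\lambda)-y;\,X(\ee_\lambda)>y\big].
\]
The last factor is a fixed integrable function of $y$, because $\sigma^2<\infty$. So, for $\theta\ge0$, we have $\int_0^\infty e^{-\theta\delta^\rho y}\p(\Lambda>y)\diff y\sim\E[\Lambda^+]$. By \eqref{def_mu} and \eqref{mean_Lambda},
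\[
\E[e^{-\theta\delta^\rho Y}]=\Big(1+\beta\theta\delta^{\rho-1}\int_0^\infty e^{-\theta\delta^\rho y}\,\p(\Lambda>y)\diff y\Big)^{-1}\longrightarrow\frac1{1+c\theta}. \qedhere
\]
\end{proof}

Suppose now that infinitely many arms are available in state $0$. The first $K$ decisions involve at most $K$ of them. Letting $K\to\infty$ in Theorem \ref{thm_index} thus shows that selecting the largest state is optimal, for every $q>0$ and every reward satisfying Assumption \ref{assump_R}. Let $Z^*_k\ge0$ be the state that this policy selects at $T_k$. The process $Z^*$ is a concatenation of independent copies of $(Z_k)_{k<\tau}$. Let $S_\rho$ be a positive stable variable with $\E[e^{-\theta S_\rho}]=e^{-\theta^\rho}$, so that $S_\rho^{-\rho}$ has the Mittag-Leffler law of index $\rho$.

\begin{theorem} \label{thm_ML}
Under Assumption \ref{assump_critical}, $n^{-\rho}Z_n^*$ converges in law to $c\,S_\rho^{-\rho}$ as $n\to\infty$.
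\end{theorem}

\begin{proof}
Arms with negative states are never selected. We may thus describe a configuration by a nonincreasing sequence $x_1\ge x_2\ge\cdots$ that ends in zeros. One step removes $x_1$ and inserts $\nu$ copies of $(x_1+X(T_1))^+$. For given $\nu$ and $X(T_1)$, this map preserves the coordinatewise order. The initial configuration is minimal, so $Z_n^*$ is stochastically nondecreasing in $n$.

Fix $y>0$. The function $F_n(t):=\p(Z^*_{\lfloor nt\rfloor}>cyn^\rho)$ is then nondecreasing. For $\theta>0$, apply Remark \ref{remark_discrete} with $\xi=X(\ee_\lambda)$, $\beta=e^{-\theta/n}$ and $G=\lfloor n\ee_\theta\rfloor$. By regeneration and \eqref{occupation}, $Z_G^*$ has law $\mu$. Proposition \ref{prop_small_q} gives
\[
\int_0^\infty\theta e^{-\theta t}F_n(t)\diff t=\p(Z_G^*>cyn^\rho)\longrightarrow e^{-y\theta^\rho}=\E\big[e^{-\theta y^{1/\rho}S_\rho}\big].
\]
By the continuity theorem for Laplace transforms, $F_n(1)\to\p(y^{1/\rho}S_\rho\le1)=\p(S_\rho^{-\rho}\ge y)$.
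\end{proof}

\subsection{Review of the Brownian snake}
For the functional limit we need stronger moments.

\begin{assump} \label{assump_snake}
Assumption \ref{assump_critical} holds, $\E[e^{\epsilon\nu}]<\infty$ for some $\epsilon>0$, and $\E[|X(1)|^9]<\infty$.
\end{assump}

Then $\alpha=2$. Let $\varsigma^2$ be the variance of $\nu$, and put $c_n:=\sigma\sqrt{2/\varsigma}\;n^{1/4}$.

Let $\zeta$ be a normalized Brownian excursion on $[0,1]$, and let $m(s,t)$ be its minimum between $s$ and $t$. The Brownian snake \cite{LG} is a continuous family of paths $\omega_s:[0,\zeta(s)]\to\R$. Given $\zeta$, the paths $\omega_s$ and $\omega_t$ are standard Brownian motions that agree up to time $m(s,t)$ and move independently afterwards. For each $s$ and each height $l\le\zeta(s)$ there is a $t$ with $\zeta(t)=m(s,t)=l$. We call it an ancestor of $s$. Set
\[
W(s):=\omega_s(\zeta(s)),\qquad A(s,t):=\min\{\omega_s(l):m(s,t)\le l\le\zeta(s)\}.
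\]
Both functions are continuous. The \emph{Brownian cactus} \cite{CLM} is the quotient of $[0,1]$ by the pseudo-metric
\begin{equation} \label{cactus}
W(s)+W(t)-2\big(A(s,t)\wedge A(t,s)\big).
\end{equation}
The \emph{tree with contour function} $z\in C[0,1]$ is the quotient of $[0,1]$ by $z(s)+z(t)-2\min_{[s\wedge t,s\vee t]}z$.

We use three published results, the first two under Assumption \ref{assump_snake}.
\begin{enumerate}
\item[(S1)] Condition the family of one arm to have $n$ members, for those $n$ for which this is possible, and follow the contour of its tree in unit time. Divide heights by $2\sqrt n/\varsigma$ and states by $c_n$. Then the height and the path of ancestral states converge in law, uniformly, to $(\zeta,\omega)$; see \cite{JM} and the homeomorphism theorem of \cite{MM}. In \cite{JM} the displacement attached to a vertex is included in its own label. This changes the states by at most twice the largest displacement, which is $o(c_n)$ in probability.

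\item[(S2)] List the states of an independent sequence of unconditioned families, all started from $0$, in depth-first order. With time divided by $n$ and states by $c_n$, this sequence converges in law, locally uniformly, to a continuous process \cite[Theorem 3]{Miermont}.

\item[(S3)] Let $\mathbb N_x$ be the excursion measure of the snake started from $x$, and fix $r>0$. Under $\mathbb N_0$, given $\omega_r$ with $\zeta(r)>0$, the subtrees that leave $\omega_r$ after time $r$ form a Poisson measure with intensity $2\,\diff l\,\mathbb N_{\omega_r(l)}$ on $0\le l\le\zeta(r)$. Also $\mathbb N_x(\min W<x-y)=3/(2y^2)$ for $y>0$. See \cite[Lemma V.5 and Section VI.1]{LG}.
\end{enumerate}

\subsection{Scaling limit of the optimal policy}
Consider a finite family, and denote the state of a member $v$ by $x_v$. Let $v_0,\dots,v_{n-1}$ be the members in the order in which the leader process selects them, so that $Z_k=x_{v_k}$. Let $D$ be the largest difference between the states of a parent and a child. Let $a(v,w)$ be the smallest state on the path from the last common ancestor of $v$ and $w$ to $v$, endpoints included. Then $\underline a(v,w):=a(v,w)\wedge a(w,v)$ is the smallest state on the path from $v$ to $w$.

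\begin{lemma} \label{lemma_order}
(1) If $a(v,w)>a(w,v)$, then $v$ is selected before $w$.

(2) For $i\le j$, we have $\underline a(v_i,v_j)\le\min_{i\le k\le j}Z_k\le\underline a(v_i,v_j)+D$.
\end{lemma}

\begin{proof}
(1) Let $o$ be the last common ancestor. Some $w'\ne o$ on the path from $o$ to $w$ has a state below all the states on the path from $o$ to $v$. After $o$ is selected, and until $v$ is selected, some arm on the latter path is present. So $w'$ is selected after $v$, and hence so is $w$.

(2) At every time $k\in[i,j]$ some arm on the path from $v_i$ to $v_j$ is present. This gives the first inequality.

For the second, we show by induction that $\underline a(v_k,w)\ge x_w-D$ for every $w$ present at time $k$. This is clear for $k=0$. If it holds at time $k$, the same bound holds for every $w$ present at time $k+1$, since the new arms are children of $v_k$. In particular,
\begin{equation} \label{consecutive}
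\underline a(v_k,v_{k+1})\ge Z_{k+1}-D.
\end{equation}
For such $w$ we have $Z_{k+1}\ge x_w$, and so $\underline a(v_{k+1},w)\ge\underline a(v_{k+1},v_k)\wedge\underline a(v_k,w)\ge x_w-D$. This completes the induction. The path from $v_i$ to $v_j$ is contained in the union of the paths from $v_k$ to $v_{k+1}$, $i\le k<j$, so \eqref{consecutive} gives the claim.
\end{proof}

Part (1) suggests that, in the limit, $t$ is visited before $s$ when $A(t,s)>A(s,t)$. We therefore define
\[
\rk(s):=\Leb\{t\in[0,1]:A(t,s)>A(s,t)\}.
\]
To rule out jumps in the limit, we need points that are close to $s$ in the cactus and are visited before it, and others that are visited after it. These form the open sets
\begin{align*}
E_-(s,\varepsilon)&:=\{t:A(t,s)>A(s,t)>W(s)-\varepsilon\},\\
E_+(s,\varepsilon)&:=\{t:A(s,t)>A(t,s)>W(s)-\varepsilon\}.
\end{align*}

\begin{lemma} \label{lemma_snake}
Almost surely, the following hold for all $s\in[0,1]$ and $\varepsilon>0$.

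(1) If $\zeta(s)>0$, then $E_-(s,\varepsilon)\ne\emptyset$.

(2) If $\min W\le W(s)-\varepsilon$, then $E_+(s,\varepsilon)\neq\emptyset$.
\end{lemma}

\begin{proof}
Put $M_r(l):=\min_{[l,\zeta(r)]}\omega_r$. Call $r$ \emph{good} if $\omega_r$ is monotone on no interval and, whenever $M_r(l_1)<M_r(l_2)$, there is a $t$ with
\begin{equation} \label{good}
l_1<m(r,t)<l_2\qquad\text{and}\qquad A(t,r)<A(r,t).
\end{equation}
We first show that a.s.\ almost every $r$ is good. It suffices to consider rational $l_1,l_2$. Under $\mathbb N_0$, fix $r$ and condition on $\omega_r$. Count the subtrees in (S3) that leave at a height $l\in(l_1,l_2)$ and go below $M_r(l)$. Their number is Poisson with mean
\[
3\int_{l_1}^{l_2}\big(\omega_r(l)-M_r(l)\big)^{-2}\diff l.
\]
By L\'evy's theorem, $\omega_r-M_r$ read backwards is a reflected Brownian motion. Its local time at zero on this interval is proportional to $M_r(l_2)-M_r(l_1)>0$. By the occupation density formula the integral is infinite, so \eqref{good} holds for some $t$. Fubini's theorem and scaling transfer the conclusion to almost every $r$ under the normalized law. In particular, the good $r$ are dense.

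(1) On each compact subset of $[0,\zeta(s))$, the path $\omega_s$ agrees with $\omega_r$ for good $r$ close to $s$. So $\omega_s$ is monotone on no interval. Hence there is a height $l$ close to $\zeta(s)$ with $\omega_s(l)>M_s(l)>W(s)-\varepsilon$. An ancestor of $s$ at height $l$ belongs to $E_-(s,\varepsilon)$.

(2) It suffices to find $t_0$ such that
\begin{equation} \label{t0}
A(s,t_0)>A(t_0,s)\vee(W(s)-\varepsilon).
\end{equation}
Indeed, let $t$ run through the ancestors of $t_0$, from height $m(s,t_0)$ to height $\zeta(t_0)$. Then $A(s,t)=A(s,t_0)$, while $A(t,s)$ decreases continuously from a value at least $A(s,t_0)$ to $A(t_0,s)$. One of these ancestors is in $E_+(s,\varepsilon)$.

If $\min\omega_s>W(s)-\varepsilon$, a minimizer $t_0$ of $W$ satisfies \eqref{t0}. Otherwise, let $l_1<l_2$ be the last times at which $\omega_s$ equals $W(s)-3\varepsilon/4$ and $W(s)-\varepsilon/2$, respectively. Choose a good $r$ so close to $s$ that $m(r,s)>l_2$ and $A(r,s)>W(s)-\varepsilon/2$. Then $M_r=M_s>W(s)-\varepsilon$ on $[l_1,l_2]$, and $M_r(l_1)<M_r(l_2)$. The point $t_0$ given by \eqref{good} satisfies $m(s,t_0)=m(r,t_0)$, and hence \eqref{t0}.
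\end{proof}

\begin{theorem} \label{thm_cactus}
Suppose Assumption \ref{assump_snake} holds.
\begin{enumerate}
\item Almost surely there is a unique $z\in C[0,1]$ with $z(\rk(s))=W(s)$ for almost every $s$. It satisfies $z(0)=0$ and $z(1)=\min z$, and the tree with contour function $z$ is isometric to the Brownian cactus. Conditionally on the family having $n$ members,
\[
\big(c_n^{-1}Z_{\lfloor(n-1)t\rfloor}\big)_{0\le t\le1}\longrightarrow z\qquad\text{in law, uniformly.}
\]
\item Let $(g_i,d_i)$ be the excursion intervals of a Brownian motion away from zero. Let $\tilde z_i$ be copies of $\tilde z(t):=z(t)-\min_{[0,t]}z$, independent of each other and of these intervals. Define
\[
\mathcal Z(t):=(d_i-g_i)^{1/4}\,\tilde z_i\Big(\frac{t-g_i}{d_i-g_i}\Big),\qquad t\in(g_i,d_i),
\]
and $\mathcal Z(t):=0$ for all other $t\geq0$. Then $\mathcal Z$ is continuous, and
\[
\big(c_n^{-1}Z^*_{\lfloor nt\rfloor}\big)_{t\ge0}\longrightarrow\mathcal Z\qquad\text{in law, locally uniformly.}
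\]
For each $t>0$, $\mathcal Z(t)$ has the law of $\big(2t/(9S_{1/4})\big)^{1/4}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) By Skorokhod's theorem, we may assume that the convergence in (S1) is almost sure and that $D/c_n\to0$. Let $\langle s\rangle_n$ be the child endpoint of the edge that the contour traverses at time $s\in(0,1]$, and let $\langle0\rangle_n$ be the root. Each member other than the root corresponds to a set of times of measure $1/(n-1)$. Uniformly in $s$ and $t$,
\begin{equation} \label{uniform}
c_n^{-1}x_{\langle s\rangle_n}\to W(s),\qquad c_n^{-1}a(\langle s\rangle_n,\langle t\rangle_n)\to A(s,t).
\end{equation}
Put $z_n(t):=c_n^{-1}Z_{\lfloor(n-1)t\rfloor}$. These functions are uniformly bounded.

\emph{Step 1: equicontinuity.} Suppose that, along a subsequence, there are $i_n<j_n$ with $(j_n-i_n)/n\to0$ and $|Z_{j_n}-Z_{i_n}|>2\varepsilon c_n$. Write the one of $v_{i_n},v_{j_n}$ with the larger state as $\langle s_n\rangle_n$. Passing to a further subsequence, we may assume that $s_n\to s$ and that the sign of $Z_{j_n}-Z_{i_n}$ is constant.

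Suppose first that $Z_{j_n}>Z_{i_n}$. By Lemma \ref{lemma_order}(2), $\underline a(v_0,v_{j_n})\le Z_{i_n}$. So $\min\omega_s\le W(s)-2\varepsilon$, which implies $\zeta(s)>0$. By Lemma \ref{lemma_snake}(1), the open set $E_-(s,\varepsilon)$ has positive measure. Take $t$ in this set and write $\langle t\rangle_n=v_k$. For large $n$, \eqref{uniform} and Lemma \ref{lemma_order}(1) give $k<j_n$. Also $\underline a(v_k,v_{j_n})>Z_{i_n}$ by \eqref{uniform}, which forces $k>i_n$ by Lemma \ref{lemma_order}(2). Fatou's lemma now gives $\liminf(j_n-i_n)/n\ge\Leb(E_-(s,\varepsilon))>0$, a contradiction.

Suppose next that $Z_{i_n}>Z_{j_n}$. Then $\min W\le W(s)-2\varepsilon$, so $E_+(s,\varepsilon)$ has positive measure by Lemma \ref{lemma_snake}(2). Take $t$ in this set and write $\langle t\rangle_n=v_k$. For large $n$ we have $k>i_n$ and $\underline a(v_{i_n},v_k)>Z_{j_n}$, and hence $k<j_n$. This gives the same contradiction.

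The last argument also shows that $z_n(1)-\min z_n\to0$, since otherwise some member would be selected after $v_{n-1}$. By the Arzel\`a--Ascoli theorem, every subsequence of $(z_n)$ has a further subsequence that converges uniformly to a continuous function $z$ with $z(0)=0$ and $z(1)=\min z$.

\emph{Step 2: identification.} For almost every $(s,t)$, given $\zeta$, the variables $A(s,t)$ and $A(t,s)$ are the minima of two Brownian paths of positive length, which start at a common point and have independent increments. So they differ a.s. By Fubini's theorem, there is a set $\Sigma\subset[0,1]$ of full measure such that, for $s\in\Sigma$, we have $A(s,t)\ne A(t,s)$ for almost every $t$.

Let $k_n(s)$ be the time at which $\langle s\rangle_n$ is selected. By Lemma \ref{lemma_order}(1), \eqref{uniform} and dominated convergence,
\[
\frac{k_n(s)}{n-1}=\Leb\{t:k_n(t)\le k_n(s)\}\longrightarrow\rk(s),\qquad s\in\Sigma.
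\]
Hence $\rk$ preserves Lebesgue measure, and it maps every set of full measure onto a dense set. Every subsequential limit satisfies $z(\rk(s))=W(s)$ on $\Sigma$. This determines $z$, so the whole sequence converges.

Finally, Lemma \ref{lemma_order}(2) shows that, for $s,t\in\Sigma$, the minimum of $z$ between $\rk(s)$ and $\rk(t)$ is $A(s,t)\wedge A(t,s)$. In view of \eqref{cactus}, $\rk$ induces an isometry between dense subsets of the cactus and of the tree with contour function $z$. Both spaces are compact, so they are isometric.

(2) Run the leader process through an independent sequence of unconditioned families, one family after another, and subtract within each family its running minimum. The families are a.s.\ finite. By \eqref{regeneration}, the resulting sequence is a concatenation of independent copies of $(Z_k)_{k<\tau}$. It therefore has the law of $Z^*$, and we use this version.

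The sizes of the families are independent, and their common tail is asymptotic to a multiple of $x^{-1/2}$. Their rescaled partial sums converge to a stable subordinator of index $1/2$, whose jump intervals are distributed as the $(g_i,d_i)$. Fix $K>0$ and $\varepsilon\in(0,1)$. Let $\mathcal Z_n^\varepsilon$ be obtained from $\mathcal Z_n:=c_n^{-1}Z^*_{\lfloor n\cdot\rfloor}$ by setting it to zero during the families of size at most $\varepsilon n$. Define $\mathcal Z^\varepsilon$ from $\mathcal Z$ in the same way, using the intervals of length at most $\varepsilon$. Given their sizes, the families are independent and conditioned as in (1). Hence $\mathcal Z_n^\varepsilon\to\mathcal Z^\varepsilon$ in law, uniformly on $[0,K]$, and jointly for finitely many $\varepsilon$. Each $\mathcal Z^\varepsilon$ is continuous, because $\tilde z(0)=\tilde z(1)=0$.

Within a family, $Z-I$ is at most the range of the states, and each family occupies an interval in depth-first order. So (S2) gives, for every $\eta>0$,
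\[
\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\p\Big(\sup_{[0,K]}|\mathcal Z_n-\mathcal Z_n^\varepsilon|>\eta\Big)=0.
\]
It follows that the $\mathcal Z^\varepsilon$, which increase to $\mathcal Z$, are Cauchy in probability for the uniform norm on $[0,K]$. Thus $\mathcal Z$ is continuous and $\mathcal Z_n\to\mathcal Z$ in law. The law of $\mathcal Z(t)$ is given by Theorem \ref{thm_ML}, since $c\,n^{1/4}/c_n=(2/9)^{1/4}$.
\end{proof}

\section{Concluding remarks} \label{section_conclusion}

The link between Gittins indices and Wiener--Hopf factors survives branching. The state of the operated arm no longer has independent increments, but its excursions above the minimum still regenerate. This is enough to reduce the index and the value to the single equation \eqref{FKPP}. We close with three questions.

First, Theorem \ref{thm_limit} identifies the limit of the Poissonian indices. We have not formulated the control problem with continuous decisions, and have not proved that the limit is its index.

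Second, children here inherit the type of their parent. If types can mutate, the order of selection within a family depends on the rewards. It is natural to ask whether a matrix version of \eqref{WH} holds for linear or exponential rewards.

Third, Theorem \ref{thm_ML} covers stable offspring tails, while Theorem \ref{thm_cactus} does not. Neither covers motions of infinite variance. Formula \eqref{def_mu} remains valid in all these cases and may be used to study them.

\end{document}
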